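# A SHORT PROOF OF A CONVERGENCE THEOREM IN CONTACT MECHANICS

Claude

*Autonomous unpublished manuscript*

We revisit a theorem of Sofonea on the frictionless contact of a linearly elastic body, clamped on a part of its boundary, with a rigid obstacle coated by a rigid-plastic layer of constant positive thickness. The theorem asserts that the equilibrium displacement exists and is unique, and that it converges strongly when the loads converge weakly in $L^2$, the nonnegative yield limits converge in $L^2$ and the thicknesses tend to a positive limit. We derive all of this from the parallelogram law, after a change of scale which moves the thickness from the constraint into the other data. The proof needs only weak convergence of the yield limits, and it also gives a local Lipschitz estimate. Separately, we give a condensed proof of the abstract results from which the theorem was originally deduced.

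*AMS 2010 Subject Classification:* 49J45, 49J40, 74M15, 74G65.

*Key words:* unilateral contact, rigid-plastic layer, energy minimization, scaling, continuous dependence, Mosco convergence.

## 1. INTRODUCTION

The equilibrium of a linearly elastic body in frictionless contact is found by minimizing an energy over a set of admissible displacements, see the books [6, 12]. A change in the applied forces modifies the energy, while a change in the obstacle modifies the admissible set. The second effect is the more troublesome one, since the solution of one problem need not be a competitor in the other. The usual remedy is the convergence of sets introduced by Mosco [8], together with the variational methods presented in [1, 5].

Sofonea [11] followed this route, starting from two abstract problems.

**Problem $\mathcal P$.** *Minimize $J(\cdot,\eta)$ over $K$.*

**Problem $\mathcal P_n^n$.** *Minimize $J(\cdot,\eta_n)$ over $K_n$.*

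Here $K$, $K_n$ are subsets of a reflexive Banach space and $\eta$, $\eta_n$ are parameters. The main result of that paper, [11, Theorem 5.1], concerns an elastic body in contact with a rigid-plastic layer of thickness $g>0$. It states that the displacement is uniquely determined and depends continuously on the loads, the yield limit and the thickness. The proof checks five conditions on the energy, as well as the Mosco convergence of the admissible sets, and then applies [11, Theorem 3.3]. The latter requires the Weierstrass theorem, the extraction and identification of weak limits of minimizers, and a further argument leading from weak to strong convergence.

Several related approaches are available. Variational-hemivariational contact models which depend on parameters are studied in [13]. Gariboldi, Ochal, Sofonea and Tarzia [7] prove a convergence criterion for variational inequalities and apply it to the rigid-plastic layer. They allow frictional perturbations, but assume that the perturbed thickness is at least the limiting one. For a viscoplastic model, dependence on the penetration bound is obtained in [2] through a mixed formulation.

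Our aim is to prove [11, Theorem 5.1] directly. The contact energy satisfies
$$J(t\boldsymbol v,t\boldsymbol\eta)=t^2J(\boldsymbol v,\boldsymbol\eta)\qquad\forall\,t>0.$$
Consequently, the perturbed solution multiplied by $g/g_n$ is an *exact minimizer over the unperturbed set*, for rescaled data. A single inequality, (4.3) below, then gives both boundedness and strong convergence of the whole sequence. The proof needs no Mosco convergence, weak lower semicontinuity, identification of weak limits or abstract existence theorem. Its only tools from Sobolev space theory are Korn's inequality and the compactness of the embedding and of the trace, all of which are also used in [11]. The argument does rely on homogeneity, so we make no claim about the more general models in [2, 7, 13].

The ingredients have precedents. The relation $K_n=(g_n/g)K$ appears in [11], where it serves to verify Mosco convergence. Rodrigues and Santos [10, Theorem 2] use dilated solutions as test functions to obtain a Hölder estimate for gradient constraints. Comparing two solutions on a common set is standard, see [10, Theorem 1]. So is the fact that weakly convergent loads produce strongly convergent solutions on a fixed set, see [3]. Our existence argument is the classical proof of the projection theorem in Hilbert spaces. The simplification comes from rescaling the data together with the solution, which leaves no error terms to estimate.

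Section 2 treats the abstract problems, so that Theorems 2.1, 2.2, 3.2 and 3.3 of [11] are recovered as well. The method there is the classical one of [1, 5], arranged so that one argument serves for both existence and convergence. That section is not used afterwards. Section 3 describes the contact model, and Section 4 contains the main result, Theorem 4.1, with its proof.

All spaces are real, and $\to$, $\rightharpoonup$ stand for strong and weak convergence. We shall need the following familiar fact.

**LEMMA 1.1.** *If $\delta_n\rightharpoonup0$ in a Hilbert space $Y$ and $\{y_n\}$ is relatively compact in $Y$, then $(\delta_n,y_n)_Y\to0$.*

*Proof.* A weakly convergent sequence is bounded, say $\|\delta_n\|_Y\le M$. Given $\epsilon>0$, cover $\{y_n\}$ by finitely many balls of radius $\epsilon$, with centers $z_i$. Then $|(\delta_n,y_n)_Y|\le\max_i|(\delta_n,z_i)_Y|+M\epsilon$, and the maximum tends to zero. $\square$

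## 2. THE ABSTRACT PROBLEMS $\mathcal P$ AND $\mathcal P_n^n$

In this section $X$ is a reflexive Banach space and $K$, $K_n$ are nonempty weakly closed subsets of $X$. The parameters $\eta$, $\eta_n$ belong to a weakly closed subset $\Lambda$ of a normed space $Y$, and $J:X\times\Lambda\to\mathbb R$. The hypotheses of [11] read as follows, for every $v\in X$ and every sequence $\{\xi_k\}\subset\Lambda$ with $\xi_k\rightharpoonup\xi$.

$(J_1)$ If $x_k\rightharpoonup x$, then $\limsup\,[J(v,\xi_k)-J(x_k,\xi_k)]\le J(v,\xi)-J(x,\xi)$.

$(J_2)$ If $\|x_k\|_X\to\infty$, then $J(x_k,\xi_k)\to\infty$.

$(J_3)$ $J(v,\xi_k)\to J(v,\xi)$.

$(J_4)$ If $v_k\to v$, then $J(v_k,\xi_k)-J(v,\xi_k)\to0$.

For strong convergence, one also asks for a constant $m>0$ such that, for all $x,v\in X$, $\xi\in\Lambda$ and $t\in[0,1]$,

$(J^*)$ $(1-t)J(x,\xi)+tJ(v,\xi)-J((1-t)x+tv,\xi)\ge mt(1-t)\|x-v\|_X^2$.

The Mosco convergence $K_n\xrightarrow{M}K$ consists of two conditions.

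$(M_1)$ Every $v\in K$ is the strong limit of a sequence $v_n\in K_n$.

$(M_2)$ If $n_1<n_2<\cdots$, $v_k\in K_{n_k}$ and $v_k\rightharpoonup v$, then $v\in K$.

This is the definition of [8]. In [11], condition $(M_2)$ is printed for whole sequences but applied to subsequences, and it must be read as above. Indeed, let $J(v,\xi)=(v-1)^2$ on $\mathbb R$, let $K=\{0\}$, and let $K_n$ alternate between $\{0\}$ and $[0,1]$. The whole-sequence condition holds, yet the minimizers alternate between $0$ and $1$.

**THEOREM 2.1.** *Let $(J_1)$–$(J_4)$ hold.*

i) *Problems $\mathcal P$ and $\mathcal P_n^n$ are solvable. The solutions are unique if $K$, $K_n$ are convex and each $J(\cdot,\xi)$ is strictly convex.*

ii) *Let $\eta_n\rightharpoonup\eta$, $K_n\xrightarrow{M}K$, and let $u_n$ solve $\mathcal P_n^n$. Then each subsequence of $\{u_n\}$ has a further subsequence which converges weakly to a solution of $\mathcal P$. If $\mathcal P$ has only one solution, the whole sequence converges weakly to it.*

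iii) *If $(J^*)$ also holds, the convergences in* ii) *are strong.*

*Proof.* By $(J_1)$ and $(J_3)$,
$$x_k\rightharpoonup x,\quad\xi_k\rightharpoonup\xi\quad\Longrightarrow\quad J(x,\xi)\le\liminf J(x_k,\xi_k).\tag{2.1}$$
Put $\mu=\inf_KJ(\cdot,\eta)\in[-\infty,\infty)$. Suppose that $\eta_n\rightharpoonup\eta$, $K_n\xrightarrow{M}K$, and consider any sequence with
$$x_n\in K_n,\qquad\limsup J(x_n,\eta_n)\le\mu.\tag{2.2}$$
It is bounded by $(J_2)$, so each of its subsequences has a further subsequence along which $x_n\rightharpoonup x$. Then $x\in K$ by $(M_2)$, and $J(x,\eta)\le\mu$ by (2.1). Thus $\mu$ is finite and $x$ solves $\mathcal P$. If $(J^*)$ holds, then
$$\frac m2\,\|x_n-x\|_X^2\le J(x_n,\eta_n)+J(x,\eta_n)-2J\Big(\frac{x_n+x}2,\eta_n\Big).$$
Along the same subsequence, (2.2), $(J_3)$ and (2.1) bound the upper limit of the right side by $\mu+\mu-2\mu=0$, so the convergence is strong.

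We use this observation twice. First, (2.2) holds for the constant data $K_n=K$, $\eta_n=\eta$ and a minimizing sequence. Hence $\mathcal P$ is solvable, and so is $\mathcal P_n^n$, which has the same form. In the strictly convex case, the midpoint of two distinct solutions would have smaller cost. This proves i).

Second, (2.2) holds for $x_n=u_n$ in the setting of ii). Indeed, for $v\in K$ and $v_n$ given by $(M_1)$, conditions $(J_3)$ and $(J_4)$ yield
$$J(u_n,\eta_n)\le J(v_n,\eta_n)\to J(v,\eta).$$
This proves the assertions on subsequences in ii) and iii). If the solution of $\mathcal P$ is unique, every subsequence has a further subsequence with that same limit, so the whole sequence converges. $\square$

Theorem 2.1 contains [11, Theorems 3.2 and 3.3], and its part iii) needs no convexity of the sets. When $K_n=K$ we may take $v_n=v$, so $(J_4)$ is not used, and we obtain [11, Theorems 2.1 and 2.2].

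## 3. THE CONTACT MODEL

The setting is that of [11, Section 4]. The body fills a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$. Its boundary $\Gamma$ has outward unit normal $\boldsymbol\nu$ and is partitioned into measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, with $\operatorname{meas}(\Gamma_1)>0$. The body is clamped on $\Gamma_1$ and carries loads $\boldsymbol f_0$ in $\Omega$ and $\boldsymbol f_2$ on $\Gamma_2$. Along $\Gamma_3$ it meets, without friction, a rigid obstacle coated by a layer of thickness $g$ which yields at the pressure $F$.

Write $v_\nu=\boldsymbol v\cdot\boldsymbol\nu$, $r^+=\max\{r,0\}$ and $\boldsymbol\varepsilon(\boldsymbol v)=\frac12(\nabla\boldsymbol v+\nabla\boldsymbol v^T)$. Displacements and data belong to the spaces
$$X=\{\boldsymbol v\in H^1(\Omega)^d:\ \boldsymbol v=\boldsymbol0\text{ on }\Gamma_1\},\qquad Y=L^2(\Gamma_3)\times L^2(\Omega)^d\times L^2(\Gamma_2)^d,$$
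where $Y$ has the product Hilbert structure. Let $\Lambda$ be the set of triples in $Y$ whose first component is nonnegative a.e.

The elasticity tensor $\mathcal E$ satisfies
$$\mathcal E_{ijkl}=\mathcal E_{klij}=\mathcal E_{jikl}\in L^\infty(\Omega),\qquad\mathcal E\boldsymbol\tau\cdot\boldsymbol\tau\ge m_{\mathcal E}\|\boldsymbol\tau\|^2\quad\text{a.e. in }\Omega,\tag{3.1}$$
for some $m_{\mathcal E}>0$ and all symmetric matrices $\boldsymbol\tau$. The data and their perturbations satisfy
$$\boldsymbol\eta=(F,\boldsymbol f_0,\boldsymbol f_2)\in\Lambda,\quad\boldsymbol\eta_n=(F_n,\boldsymbol f_{0n},\boldsymbol f_{2n})\in\Lambda,\quad g,\,g_n\in(0,\infty).\tag{3.2}$$
The energy and the admissible sets are
$$J(\boldsymbol v,\boldsymbol\eta)=\frac12\int_\Omega\mathcal E\boldsymbol\varepsilon(\boldsymbol v)\cdot\boldsymbol\varepsilon(\boldsymbol v)\,\mathrm dx+\int_{\Gamma_3}Fv_\nu^+\,\mathrm da-\int_\Omega\boldsymbol f_0\cdot\boldsymbol v\,\mathrm dx-\int_{\Gamma_2}\boldsymbol f_2\cdot\boldsymbol v\,\mathrm da,$$
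$$K=\{\boldsymbol v\in X:\ v_\nu\le g\text{ a.e. on }\Gamma_3\},\qquad K_n=\{\boldsymbol v\in X:\ v_\nu\le g_n\text{ a.e. on }\Gamma_3\}.$$
These sets are closed and convex, and they contain $\boldsymbol0$. The weak form of the model and its perturbation are the following.

**Problem $\mathcal Q$.** *Find a minimizer $\boldsymbol u$ of $J(\cdot,\boldsymbol\eta)$ over $K$.*

**Problem $\mathcal Q_n^n$.** *Find a minimizer $\boldsymbol u_n$ of $J(\cdot,\boldsymbol\eta_n)$ over $K_n$.*

We use two classical facts about bounded Lipschitz domains, for which we refer to [4, 6, 9].

a) *Korn's inequality.* Since $\operatorname{meas}(\Gamma_1)>0$, there is $c>0$ such that $\|\boldsymbol v\|_{H^1}\le c\,\|\boldsymbol\varepsilon(\boldsymbol v)\|_{L^2}$ for all $\boldsymbol v\in X$.

b) *Compactness.* The embedding $H^1(\Omega)\subset L^2(\Omega)$ and the trace map $H^1(\Omega)\to L^2(\Gamma)$ are compact linear operators.

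By a) and (3.1), $X$ is a Hilbert space for the energy norm
$$\|\boldsymbol v\|_X=\Big(\int_\Omega\mathcal E\boldsymbol\varepsilon(\boldsymbol v)\cdot\boldsymbol\varepsilon(\boldsymbol v)\,\mathrm dx\Big)^{1/2},$$
which we use from now on. It is equivalent to the $H^1$ norm and to the norm $\|\boldsymbol\varepsilon(\boldsymbol v)\|_{L^2}$ used in [11].

## 4. UNIQUE SOLVABILITY AND CONVERGENCE

The following statement contains [11, Theorem 5.1].

**THEOREM 4.1.** *Let* (3.1) *and* (3.2) *hold.*

i) *Each of the problems $\mathcal Q$ and $\mathcal Q_n^n$ has exactly one solution.*

ii) *If $\boldsymbol\eta_n\rightharpoonup\boldsymbol\eta$ in $Y$ and $g_n\to g$, then $\boldsymbol u_n\to\boldsymbol u$ in $X$.*

For the proof, we write the energy as
$$J(\boldsymbol v,\boldsymbol\eta)=\tfrac12\|\boldsymbol v\|_X^2+(\boldsymbol\eta,B\boldsymbol v)_Y,\qquad B\boldsymbol v=\big(v_\nu^+|_{\Gamma_3},\,-\boldsymbol v,\,-\boldsymbol v|_{\Gamma_2}\big).\tag{4.1}$$
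By b), the map $B:X\to Y$ is a compact linear operator followed by the $1$-Lipschitz operation of taking the positive part of the first component. Hence $B$ is Lipschitz, with a constant $L$, and it sends bounded sets to relatively compact sets. Moreover, $B(t\boldsymbol v)=tB\boldsymbol v$ for $t\ge0$, and $\boldsymbol v\mapsto(\boldsymbol\eta,B\boldsymbol v)_Y$ is convex because $F\ge0$.

*Proof.* i) The number $\mu=\inf_KJ(\cdot,\boldsymbol\eta)$ is finite, since $J(\boldsymbol v,\boldsymbol\eta)\ge\frac12\|\boldsymbol v\|_X^2-L\|\boldsymbol\eta\|_Y\|\boldsymbol v\|_X$. For $\boldsymbol v,\boldsymbol w\in K$, the parallelogram law and convexity give
$$\begin{aligned}\tfrac14\|\boldsymbol v-\boldsymbol w\|_X^2&\le J(\boldsymbol v,\boldsymbol\eta)+J(\boldsymbol w,\boldsymbol\eta)-2J\Big(\frac{\boldsymbol v+\boldsymbol w}2,\boldsymbol\eta\Big)\\&\le J(\boldsymbol v,\boldsymbol\eta)+J(\boldsymbol w,\boldsymbol\eta)-2\mu.\end{aligned}\tag{4.2}$$
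Thus any two minimizers coincide, and every minimizing sequence is Cauchy. Its limit solves $\mathcal Q$, since $K$ is closed and $J(\cdot,\boldsymbol\eta)$ is continuous. Problem $\mathcal Q_n^n$ is the same problem with other data.

ii) Put
$$t_n=g/g_n,\qquad\boldsymbol w_n=t_n\boldsymbol u_n,\qquad\boldsymbol\delta_n=\boldsymbol\eta-t_n\boldsymbol\eta_n.$$
We have $t_nK_n=K$ and $J(t_n\boldsymbol v,t_n\boldsymbol\eta_n)=t_n^2J(\boldsymbol v,\boldsymbol\eta_n)$. Therefore $\boldsymbol w_n$ minimizes $J(\cdot,t_n\boldsymbol\eta_n)$ over $K$. Using (4.2), then (4.1), and then this minimality, we get
$$\begin{aligned}\tfrac14\|\boldsymbol w_n-\boldsymbol u\|_X^2&\le J(\boldsymbol w_n,\boldsymbol\eta)-J(\boldsymbol u,\boldsymbol\eta)\\&=J(\boldsymbol w_n,t_n\boldsymbol\eta_n)-J(\boldsymbol u,t_n\boldsymbol\eta_n)+(\boldsymbol\delta_n,B\boldsymbol w_n-B\boldsymbol u)_Y\\&\le(\boldsymbol\delta_n,B\boldsymbol w_n-B\boldsymbol u)_Y.\end{aligned}\tag{4.3}$$
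In particular,
$$\|\boldsymbol w_n-\boldsymbol u\|_X\le4L\|\boldsymbol\delta_n\|_Y.\tag{4.4}$$
Since $t_n\to1$ and $\boldsymbol\eta_n\rightharpoonup\boldsymbol\eta$, we have $\boldsymbol\delta_n\rightharpoonup\boldsymbol0$. So $\{\boldsymbol w_n\}$ is bounded by (4.4), and $\{B\boldsymbol w_n-B\boldsymbol u\}$ is relatively compact. By Lemma 1.1, the last term in (4.3) tends to zero. Hence $\boldsymbol w_n\to\boldsymbol u$, and $\boldsymbol u_n=\boldsymbol w_n/t_n\to\boldsymbol u$. $\square$

The statement in [11] assumes $F_n\to F$ in $L^2(\Gamma_3)$. Theorem 4.1 needs only $F_n\rightharpoonup F$, which the argument in [11] would also allow. The present proof gives, in addition, a rate.

**COROLLARY 4.2.** *Under* (3.1) *and* (3.2), *for every $n$,*
$$\|\boldsymbol u_n-\boldsymbol u\|_X\le4L\,\|\boldsymbol\eta_n-\boldsymbol\eta\|_Y+6L\,\|\boldsymbol\eta\|_Y\,\frac{|g_n-g|}{g}.$$

*Proof.* No convergence assumption was used to obtain (4.4). Multiplying it by $s=g_n/g$ gives
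$$\|\boldsymbol u_n-s\boldsymbol u\|_X\le4L\|s\boldsymbol\eta-\boldsymbol\eta_n\|_Y\le4L\|\boldsymbol\eta_n-\boldsymbol\eta\|_Y+4L|s-1|\,\|\boldsymbol\eta\|_Y.$$
Also, $J(\boldsymbol u,\boldsymbol\eta)\le J(\boldsymbol0,\boldsymbol\eta)=0$ implies $\|\boldsymbol u\|_X\le2L\|\boldsymbol\eta\|_Y$, so $\|s\boldsymbol u-\boldsymbol u\|_X\le2L|s-1|\,\|\boldsymbol\eta\|_Y$. Adding the two bounds proves the estimate. $\square$

The change of scale has a mechanical meaning. Multiplying the loads, the yield limit and the thickness by the same positive factor multiplies the displacement by that factor. Up to scale, a change in the thickness of the layer is therefore equivalent to a change in the loads and the yield limit, with the obstacle left in place.

## REFERENCES

[1] H. Attouch, *Variational Convergence for Functions and Operators.* Pitman, Boston, 1984.

[2] M. Barboteu, A. Matei and M. Sofonea, *On the behavior of the solution of a viscoplastic contact problem.* Quart. Appl. Math. **72** (2014), 625–647.

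[3] M. Boukrouche and D.A. Tarzia, *Convergence of distributed optimal control problems governed by elliptic variational inequalities.* arXiv:1309.4876.

[4] P.G. Ciarlet, *Mathematical Elasticity*, Vol. I. North-Holland, Amsterdam, 1988.

[5] G. Dal Maso, *An Introduction to $\Gamma$-Convergence.* Birkhäuser, Boston, 1993.

[6] G. Duvaut and J.-L. Lions, *Inequalities in Mechanics and Physics.* Springer-Verlag, Berlin, 1976.

[7] C. Gariboldi, A. Ochal, M. Sofonea and D.A. Tarzia, *A convergence criterion for elliptic variational inequalities.* Appl. Anal. **103** (2024), 1810–1830.

[8] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities.* Adv. Math. **3** (1969), 510–585.

[9] J. Nečas, *Direct Methods in the Theory of Elliptic Equations.* Springer, Heidelberg, 2012.

[10] J.F. Rodrigues and L. Santos, *Variational and quasi-variational inequalities with gradient type constraints.* arXiv:1809.02059.

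[11] M. Sofonea, *A class of optimization problems with applications in contact mechanics.* Rev. Roumaine Math. Pures Appl. **63** (2018).

[12] M. Sofonea and A. Matei, *Mathematical Models in Contact Mechanics.* London Math. Soc. Lecture Note Ser. **398**, Cambridge Univ. Press, 2012.

[13] Y.-B. Xiao and M. Sofonea, *On the optimal control of variational-hemivariational inequalities.* arXiv:1912.11339.
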